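# Convex optimization with outlier noise in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a convex function on $\mathbb R^d$ whose zeroth order oracle is arbitrarily wrong on a set with at most the volume of a radius-$K$ ball. For functions with condition number $\kappa$, De, Khanna, Li and Nikpey showed that the best achievable distance to the minimizer is $\Theta(K\sqrt\kappa)$ when $d=\Omega(\log\kappa)$. Their query bound is quadratic in $\kappa$.

We prove that the best distance is $\Theta(K\kappa^{(d-1)/(2d)})$ for *every* $d\ge1$ and $\kappa\ge2$. From initial distance $R$, a polynomial-time algorithm attains it with $O(d^2\log(2dR/K))$ queries, a bound *independent of* $\kappa$. We then extend the theorem to noise bounded in $\ell_p$, and to convex functions that are neither smooth nor strongly convex.

## 1 Introduction

A basic task in optimization is to locate the minimizer $x^*$ of a convex function $f:\mathbb R^d\to\mathbb R$ from its values, given a point $x_0$ and a bound $R\ge\|x_0-x^*\|$. Following [3], call $f$ *$(\alpha,\beta)$-nice* if it is $\alpha$-strongly convex and $\beta$-smooth, and write $\kappa=\beta/\alpha$. Exact values let us locate the minimizer of a nice function to any accuracy. When an adversary may alter the values, we must ask both how close one can get and at what cost.

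**Our model.** We use the outlier noise model of De, Khanna, Li and Nikpey [3]. The algorithm queries a fixed measurable function $\hat f$. This oracle is *$K$-corrupted* if $\mathrm{vol}\{\hat f\ne f\}\le\omega_dK^d$, where $\omega_d$ is the volume of the unit ball. Their main result is as follows.

**Theorem 1.1** ([3]). *If $d\ge100\log(\kappa+1)$, a point within $O(K\sqrt\kappa)$ of $x^*$ can be found with $\tilde O(d\kappa^2\log(R/K))$ queries to a $K$-corrupted oracle. For $\kappa$ above an absolute constant, this distance is optimal up to a constant factor.*

For smaller $d\ge2$, their guarantee is $O(K\kappa)$. They left open the correct answer in low dimension. They also proposed studying $\ell_p$-bounded noise. For $0\le p<\infty$, we call the oracle *$(p,E)$-corrupted* if $\int|\hat f-f|^p\le E$. We set $0^0=0$, so outlier noise is the case $p=0$, $E=\omega_dK^d$.

**Our results.** Our first result removes the restriction on $d$ from Theorem 1.1, and removes $\kappa$ from its query bound. All implied constants in this paper are absolute.

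**Theorem 1.2** (Every dimension; see Theorems 3.2, 4.1). *For all $d\ge1$ and $\kappa\ge2$, the best distance achievable with a $K$-corrupted oracle is $\Theta(K\kappa^{(d-1)/(2d)})$. A polynomial-time algorithm attains it with $O(d^2\log(2dR/K))$ queries.*

In the plane, for example, the guarantee improves from $O(K\kappa)$ to the optimal $O(K\kappa^{1/4})$.

For $\kappa\ge d^2$ the query bound is also optimal up to the logarithm, provided $R$ is at least $4d$ times the target distance. Indeed, even with exact values, reaching objective error $\varepsilon\le\beta R^2/32$ takes $\Omega(d\min\{d,\sqrt\kappa,\sqrt{\beta R^2/\varepsilon}\})$ queries [5, Corollary 2.4]. For $\kappa\ll\sqrt d$, the query bound of Theorem 1.1 remains smaller than ours.

To state our second result, define $\rho$ and $D_p$ by
$$\omega_d\sqrt\kappa\,\rho^d(\beta\rho^2)^p=E,\qquad D_p=\rho\sqrt\kappa. \tag{1}$$
In particular, $D_0=K\kappa^{(d-1)/(2d)}$.

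**Theorem 1.3** ($\ell_p$-bounded noise; see Theorems 3.2, 3.4, 5.1). *For all $d\ge1$, $\kappa\ge2$ and $p>0$, distance $\Omega(D_p)$ is unavoidable with a $(p,E)$-corrupted oracle. A polynomial-time algorithm achieves distance $O(d^{6p/(d+2p)}D_p)$, which is optimal whenever $p=O(d/\log(2d))$. If instead $d\to\infty$ and $p\log d/d\to\infty$, polynomially many queries cannot achieve $O(D_p)$, even for $\kappa=2$.*

Without strong convexity, no bound on the distance to $x^*$ is possible. We can still measure an output by the volume of the set of better points.

**Theorem 1.4** (Arbitrary convex functions; see Theorem 6.1). *Given a $K$-corrupted oracle of any convex function, one can find in polynomial time a point $\hat x$ of a prescribed ball $B$ such that $\{x\in B:f(x)<f(\hat x)\}$ has at most the volume of a ball of radius $(1+O(\log(2d)/d))K$. No algorithm can guarantee a radius below $3^{-1/d}K$.*

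**Our techniques.** The lower bound stretches a well-conditioned example along one axis, as in [3]. An explicit perturbation replaces their interpolation argument. The resulting hiding place is a needle of radius $r$ and length about $r\sqrt\kappa$.

The algorithm of [3] randomizes its queries over a ball of radius $2K$, which costs distance $K\sqrt\kappa$. To match the lower bound, we randomize over a needle, whose radius can be far below $K$. The difficulty is to choose its direction. We run a cutting plane method and perturb each query twice: within a ball of radius $r$, and within a small box shaped like the current body. Smoothness absorbs the first perturbation, and the second only makes the cut slightly shallower. While the body is long, their sum spreads over a needle of the required volume. Once the body is short, the best point seen is close to $x^*$. With good probability, no query is ever corrupted.

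Under $\ell_p$-bounded noise, ordinary finite differences would lose a power of $\kappa$. We avoid this by using many step sizes at once. Shorter steps are needed only where the slope is larger, and there more noise can be tolerated. For arbitrary convex functions, we spread the queries over entire sublevel sets.

**Prior work on noisy convex optimization.** The closest work is [3]. Pointwise-bounded noise is studied in [1, 14, 15], and adversarially corrupted feedback over a sequence of rounds in [13].

Several of our ingredients come from earlier work. The underlying cutting plane method is that of Bertsimas and Vempala [2]. Treating a gradient at a shifted point as an inexact gradient is an idea found in [4]. Lee, Sidford and Vempala [10] showed that finite differences of a convex function are accurate at a random point of a box, and Lemma 5.2 is a relative-error variant of their argument. Hiding a random direction beneath small errors, as in Theorem 3.4, follows Singer and Vondrák [15]. Section 6 builds on optimization by sampling [2, 7] and on nested sampling [16].

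**Organization.** Section 2 collects standard tools, and Section 3 gives the lower bounds. Sections 4, 5 and 6 present the three algorithms. Section 7 lists open questions. The longer proofs are in the appendices.

## 2 Preliminaries

Vector norms are Euclidean, and $\mathcal B(x,r)$ is the closed ball of radius $r$ about $x$. We use $\omega_d\le2\omega_{d-1}$, where $\omega_0=1$. Algorithms know the problem parameters, use real arithmetic, and may sample uniformly from intervals and balls.

**Fact 2.1.** *If $f$ is nice, then $\sqrt{f-f(x^*)}$ is $\sqrt{\beta/2}$-Lipschitz. In particular, if $f(x^*)=0$, then $f(x+\xi)\le2f(x)+\beta\|\xi\|^2$.*

This follows from $f(x^*)\le f(x-\nabla f(x)/\beta)\le f(x)-\|\nabla f(x)\|^2/(2\beta)$.

**Fact 2.2** ([8, 6, 12]). *Let $X$ be uniform on a convex body $P$, with mean $0$ and covariance $I$. Then $\mathcal B(0,1)\subseteq P\subseteq\mathcal B(0,d+1)$. For every unit vector $u$, we have $\Pr[\langle u,X\rangle\ge0]\ge1/e$, and the density of $\langle u,X\rangle$ is at most $1$.*

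**Definition 2.3.** A pair $(m,A)$ is a *rounding* of $P$ if the uniform distribution on $P'=A^{-1}(P-m)$ has mean of norm at most $1/100$ and covariance between $I$ and $2I$.

Since $\sqrt2(d+1)+0.01\le3d$ and $1/e-0.11>1/4$, Fact 2.2 gives the following.

**Lemma 2.4.** *For a rounding, $P'$ contains a unit ball, and $\mathcal B(0,0.99)\subseteq P'\subseteq\mathcal B(0,3d)$. For every unit vector $u$, at least a quarter of $P'$ lies in $\{w:\langle u,w\rangle>1/10\}$.*

**Fact 2.5** ([9]). *Given a membership oracle for a convex body between $\mathcal B(0,1/10)$ and $\mathcal B(0,3d)$, a rounding can be computed with probability $1-\delta$ in time $\mathrm{poly}(d,1/\delta)$.*

A step of the *lazy ball walk* in $S$ stays put with probability $1/2$. Otherwise it proposes a uniform point within a fixed radius of its position, and moves there if that point is in $S$. The uniform distribution on $S$ is stationary.

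**Fact 2.6** ([11, 17]). *Given $d$ and $\varepsilon$, one can choose a radius and a number of steps $\mathrm{poly}(d,1/\varepsilon)$ with the following property. If $S$ is convex, contains a unit ball and has diameter at most $12d$, then the walk, started from any density on $S$ bounded by $3/\mathrm{vol}(S)$, ends within total variation distance $\varepsilon$ of uniform.*

## 3 An $\Omega(K\kappa^{(d-1)/(2d)})$ lower bound

One construction gives the lower bound for all $p\ge0$.

### 3.1 A family of perturbed quadratics

Let $\kappa\ge2$, $r>0$ and $M=\mathrm{diag}(\sqrt{2/\kappa},1,\dots,1)$. For $u$ either zero or a unit vector, define
$$h_u(x)=\tfrac12\|x\|^2-\tfrac1{54}\langle u,x\rangle(1-\|x\|^2)_+^3,\qquad f_u(x)=\tfrac34\beta r^2h_u(Mx/r).$$

**Lemma 3.1.** *Each $f_u$ is $(\alpha,\beta)$-nice. For unit $u$, its minimizer is $\theta rM^{-1}u$ with $\theta\in[1/72,1]$. Moreover,*
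$$|f_u(x)-f_0(x)|\le\beta r^2\,|\langle u,Mx/r\rangle|\,\mathbf 1\{\|Mx\|\le r\}.$$

*Proof.* Let $b(x)=(1-\|x\|^2)_+^3$, a $C^2$ function. On the unit ball, $\|\nabla b\|\le6$, and
$$\nabla^2b=-6(1-\|x\|^2)^2I+24(1-\|x\|^2)xx^\top$$
has norm at most $6$. So the Hessian of $\langle u,x\rangle b(x)$ has norm at most $18$, and $h_u$ is $(2/3,4/3)$-nice. Hence $\alpha I\preceq\frac\beta2M^2\preceq\nabla^2f_u\preceq\beta I$.

By symmetry, the minimizer of $h_u$ is a multiple $\theta u$. The derivative of $t\mapsto h_u(tu)$ equals $-1/54$ at $0$, equals $1$ at $1$, and is $\frac43$-Lipschitz. Thus $1/72\le\theta\le1$. The last claim follows from the definition. ∎

### 3.2 Our lower bounds

**Theorem 3.2.** *Let $d\ge1$, $\kappa\ge2$, $p\ge0$ and $R\ge D_p$. For every algorithm, there are a nice function and a $(p,E)$-corrupted oracle on which its error is at least $D_p/102$ with probability at least $1/2$.*

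*Proof.* Take $r=\rho$ and $x_0=0$. The functions $f_{\pm e_1}$ differ from $f_0$ by at most $\beta\rho^2$, and only on an ellipsoid of volume $\omega_d\rho^d\sqrt{\kappa/2}$. By (1), $f_0$ is a valid oracle for both. Their minimizers are $\pm\theta D_pe_1/\sqrt2$, and every output is at least $D_p/(72\sqrt2)$ from one of them. ∎

The next two statements are proved in Appendix A. The first shows that $D_p$ is the right order for every $p$ if the whole oracle can be inspected. The second shows that, for large $p$, this accuracy requires many queries.

**Proposition 3.3.** *If two $(\alpha,\beta)$-nice functions share a $(p,E)$-corrupted oracle, their minimizers are less than $30D_p$ apart.*

**Theorem 3.4.** *Let $\kappa=2$ and $R\ge\sqrt d\,D_p$. Every algorithm making at most $N\ge1$ queries has, on some $(p,E)$-corrupted instance, probability at least $2/5$ of error at least*
$$\frac{D_p}{102}\left(\frac{d}{2\ln(20N)}\right)^{p/(2d+4p)}.$$

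## 4 An $O(K\kappa^{(d-1)/(2d)})$-close algorithm

**Theorem 4.1.** *Let $d\ge1$ and $R\ge K$. Given a $K$-corrupted oracle of a nice function, one can find a point within $O(K\kappa^{(d-1)/(2d)})$ of $x^*$ with probability at least $0.9$. The algorithm uses $O(d^2\log(2dR/K))$ queries and time $\mathrm{poly}(d,\log(2R/K))$.*

The algorithm has a parameter $r$, chosen below. Put
$$D=r\sqrt\kappa,\qquad \Delta=\beta r^2,\qquad W=\omega_dr^{d-1}D.$$
Given a rounding $(m,A)$, a *sample* is a random point
$$y=m+A\zeta+\xi, \tag{2}$$
where $\zeta$ is uniform on $[-\frac1{20d},\frac1{20d}]^d$ and $\xi$ is independent and uniform on $\mathcal B(0,r)$.

A *probe* is a subroutine that returns a point $y$ of the form (2), its value $\hat f(y)$, and a vector $g$. Its answer is *accurate* if
$$|\hat f(y)-f(y)|\le\Delta,\qquad \|g-A^\top\nabla f(y)\|\le\frac{\|g\|+\Delta}{100d}. \tag{3}$$

---

**Algorithm 1:** NEEDLECUT$(\hat f,\alpha,\beta,x_0,R,r)$

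1. If $R\le D$, return $x_0$. Otherwise set $P\leftarrow\mathcal B(x_0,2R)$.
2. Compute a rounding $(m,A)$ of $P$. If $\sigma_{\max}(A)\le D/(6d)$ or $\sigma_{\min}(A)<r/(3d)$, go to Line 5.
3. Call the probe to obtain $y$, $\hat f(y)$ and $g$. If $g=0$, go to Line 5.
4. Set $P\leftarrow\{x\in P:\langle g,A^{-1}(x-m)\rangle\le\|g\|/10\}$ and go to Line 2.
5. Among the points obtained in Line 3, return a point $\hat x$ of least oracle value.

---

Here $\sigma_{\max}$ and $\sigma_{\min}$ are the extreme singular values. Assume from now on that $R>D$. In the first round, Lemma 2.4 gives $\sigma_{\min}(A)\ge2R/(3d)$, so the probe is called at least once. Every sample lies in $P+\mathcal B(0,r)\subseteq\mathcal B(x_0,3R)$.

The following lemmas, proved in Appendix B, concern runs in which the roundings are computed correctly.

**Lemma 4.2.** *If all probe answers are accurate, then $\|\hat x-x^*\|\le4D$.*

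**Lemma 4.3.** *Whatever the oracle answers, the probe is called at most*
$$T=1+\left\lfloor\log_{4/3}\bigl(\omega_d(12dR)^d/W\bigr)\right\rfloor$$
*times. In a call with body $P$, a sample has density at most*
$$\pi(P)=\min\left\{\frac{120d^3}{W},\ \frac{(60d^2)^d}{\mathrm{vol}(P)}\right\}.$$
*On every run, the sum of $\pi(P)$ over all calls is at most $C_1d^5/W$, for an absolute constant $C_1\ge1$.*

The last bound does not grow with $R$. This keeps the final distance independent of $R$, even in low dimension.

**A note on the running time.** The initial ball has an explicit rounding. After a cut, the new body lies between $\mathcal B(0,1/10)$ and $\mathcal B(0,3d)$ in the previous coordinates. Fact 2.5 therefore computes all roundings in time $\mathrm{poly}(d,T)$, with total failure probability at most $1/40$ and no queries to $\hat f$. We abort any run that would exceed $T$ calls. In the analysis, we stop a run at its first incorrect rounding and count it as a failure.

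*Proof of Theorem 4.1.* Let $a_1,\dots,a_d$ be the columns of $A$. The probe draws one sample $y$ and sets
$$g_i=\frac{\hat f(y+\tau a_i)-\hat f(y)}{\tau},\qquad \tau=\frac{r^2}{100d^2\sigma_{\max}(A)^2}.$$
If these $d+1$ queries are uncorrupted, smoothness gives
$$|g_i-\langle\nabla f(y),a_i\rangle|\le\beta\tau\|a_i\|^2/2\le\Delta/(200d^2),$$
so (3) holds.

Given the past, each query is a fixed translate of $y$. It is therefore corrupted with probability at most $\pi(P)E$, where $E=\omega_dK^d$. By Lemma 4.3 and (1), the expected number of corrupted queries is at most
$$2C_1d^6E/W=2C_1d^6(\rho/r)^d.$$
Choose $r=(80C_1d^6)^{1/d}\rho=O(\rho)$, which makes this $1/40$. With probability at least $0.95$, Lemma 4.2 then gives error at most $4D=O(D_0)$. Finally, $W\ge\omega_dK^d$ gives $T=O(d\log(2dR/K))$, and each call uses $d+1$ queries. ∎

As in [3], $O(\log(1/\delta))$ independent runs raise the success probability to $1-\delta$. Return an output that is within $8D$ of more than half of the outputs. When a majority of the runs succeed, its error is at most $12D$.

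## 5 An algorithm for $\ell_p$-bounded noise

**Theorem 5.1.** *Let $d\ge1$, $p>0$ and $R\ge D_p$. Given a $(p,E)$-corrupted oracle of a nice function, one can find a point within $O(d^{6p/(d+2p)}D_p)$ of $x^*$ with probability at least $0.9$. The algorithm uses $O(d^2\log^2(2dR/\rho))$ queries and time $\mathrm{poly}(d,\log(2R/\rho))$.*

We run NEEDLECUT with a different probe. Its parameters are
$$k=\lceil1/p\rceil,\quad \gamma=\frac1{400d^2},\quad \tau=\frac{\gamma}{1600kd^2},\quad \varepsilon=\frac{\gamma\tau\Delta}8,\quad J=\lceil\log_2(2R/r)\rceil.$$
Scale $l\ge0$ has step size $\tau_l=2^{-l}\tau$ and noise allowance $\varepsilon_l=2^{kl}\varepsilon$.

---

**Algorithm 2:** BRACKET$(\hat f,m,A)$

1. Draw a fresh sample $y$.
2. For each column $a_i$ of $A$, compute
$$U_i=\min_{0\le l\le J}\frac{\hat f(y+\tau_la_i)-\hat f(y)+2\varepsilon_l}{\tau_l},\qquad L_i=\max_{0\le l\le J}\frac{\hat f(y)-\hat f(y-\tau_la_i)-2\varepsilon_l}{\tau_l}.$$
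3. If $\|U-L\|\le(\|U\|+\Delta)/(100d)$, return $y$, $\hat f(y)$ and $g=U$. Otherwise go to Line 1.

---

The analysis rests on a one-dimensional statement. Let $\phi:\mathbb R\to\mathbb R$ be convex and differentiable. The *class* of $t$ is the integer $j\ge0$ with
$$4^j\Delta\le\max\{\Delta,|\phi'(t)|\}<4^{j+1}\Delta.$$
Call $t$ *regular* if $|\phi'(t\pm\tau_{\lfloor j/k\rfloor})-\phi'(t)|\le\gamma4^j\Delta/2$ for both signs.

**Lemma 5.2.** *The irregular points have total length at most $80k\tau/\gamma=1/(20d^2)$.*

A *trial* is one pass through Lines 1–3. It is *clean* if $|\hat f-f|$ is at most $\varepsilon$ at $y$ and at most $\varepsilon_l$ at each $y\pm\tau_la_i$. It is *regular* if, for every $i$, the point $0$ is regular for $t\mapsto f(y+ta_i)$.

**Lemma 5.3.** *Given the past, a trial is regular with probability at least $1/2$, and unclean with probability at most $5d\pi(P)E/\varepsilon^p$. A clean trial that returns gives an accurate answer. A trial that is both clean and regular does return.*

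Appendix C contains the proofs of both lemmas.

*Proof of Theorem 5.1.* For the analysis, stop the run after its first unclean trial. A call then reaches its $n$-th trial only if its first $n-1$ trials were irregular, which has probability at most $2^{1-n}$. So a call makes at most two trials in expectation, and contains an unclean trial with probability at most $10d\pi(P)E/\varepsilon^p$.

We have $\varepsilon=\Delta/(C_2kd^6)$ for an absolute constant $C_2$. Also $k^p\le2$: for $p\ge1$ we have $k=1$, and for $p<1$ we have $(1+1/p)^p\le2$. By Lemma 4.3 and (1), the probability of an unclean trial is at most
$$\frac{10C_1d^6E}{W\varepsilon^p}\le20C_1d^6(C_2d^6)^p(\rho/r)^{d+2p}.$$
This is at most $1/40$ for $r=(C_3d^6)^{(p+1)/(d+2p)}\rho$, where $C_3=\max\{C_2,800C_1\}$. Since $d^{6/d}=O(1)$, we have $r=O(d^{6p/(d+2p)}\rho)$.

We abort a run that would exceed $80T$ trials. By Markov's inequality, this adds at most $1/40$ to the failure probability. Including the roundings, the total is at most $3/40$, and otherwise Lemma 4.2 applies. Each trial makes $O(dJ)$ queries, and $T=O(d\log(2dR/\rho))$ because $W\ge\omega_d\rho^d$. ∎

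## 6 An algorithm for arbitrary convex functions

**Theorem 6.1.** *Let $f:\mathbb R^d\to\mathbb R$ be convex, let $B=\mathcal B(x_0,R)$ with $R\ge K$, and put $V=\omega_dK^d$. Given a $K$-corrupted oracle, one can find in time $\mathrm{poly}(d,\log(2R/K))$ a point $\hat x\in B$ such that, with probability at least $0.9$,*
$$\mathrm{vol}\{x\in B:f(x)<f(\hat x)\}\le(2d)^{O(1)}V.$$
*Conversely, every algorithm has an instance on which this volume is at least $V/3$ with probability at least $1/2$.*

Taking $d$-th roots gives Theorem 1.4.

The *key* of a point $x$ is the pair $(\hat f(x),\langle e_1,x\rangle)$, ordered lexicographically. For a large absolute integer $C$, put
$$n_j=2Cd^4j^6+1,\qquad N_j=1+n_1+\dots+n_j,\qquad \delta_j=1/(Cj^2N_j).$$
Phases are numbered downward, so the phases that work in the smallest sets make the fewest queries.

---

**Algorithm 3:** LEVELWALK$(\hat f,B,T)$

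1. Set $S_T\leftarrow B$, and draw a pool of $N_T$ independent uniform points of $B$.
2. For $j=T,\dots,1$:
   - Query every pool point, and remove the first $n_j$ of them as a *batch*.
   - Let $\Sigma_j$ be the empirical covariance of the batch. Let $S_{j-1}$ consist of the points of $B$ whose key is at most the median key of the batch.
   - For each remaining pool point $x$, while $x\notin S_{j-1}$, replace $x$ by the endpoint of a lazy ball walk in $S_j$ started at $x$. Run the walk in the coordinates $2\Sigma_j^{-1/2}x$, with the parameters of Fact 2.6 for accuracy $\delta_j$.
3. Return the one remaining point.

---

Appendix D specifies $T$ and proves Theorem 6.1. The algorithm only compares oracle values, and it also recovers the optimal distance for nice functions.

**Corollary 6.2.** *Distance $O(K\kappa^{(d-1)/(2d)})$ is achievable in polynomial time, with probability at least $0.9$, without knowing $\alpha$ or $\beta$.*

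*Proof.* Apply Theorem 6.1 on $B=\mathcal B(x_0,2R)$, and let $\ell=\|\hat x-x^*\|\le3R$. Suppose $\ell>0$ and put $s=\ell/(3\sqrt\kappa)$. The ball $\mathcal B(x^*,s)$ lies in $B$, and on it $f\le f(x^*)+\alpha\ell^2/18<f(\hat x)$. The interior of its convex hull with $\hat x$ thus consists of better points. This hull contains a cone of volume $\omega_{d-1}s^{d-1}\ell/d$. Hence $\ell^d\le(2d)^{O(1)}(3\sqrt\kappa)^{d-1}K^d$. ∎

## 7 Future directions

Our bounds leave three gaps. First, for $p\gg d/\log d$, the powers of $d$ in Theorems 3.4 and 5.1 do not match. Second, we do not know whether a polynomial-time algorithm can replace $(2d)^{O(1)}V$ by $O(V)$ in Theorem 6.1. Third, LEVELWALK uses far more queries than NEEDLECUT, and we do not know whether nearly $d^2$ queries suffice for arbitrary convex functions.

## A Missing proofs from Section 3

*Proof of Proposition 3.3.* Let $f,g$ be the two functions, with minimizers $a,b$, and suppose $\ell=\|a-b\|\ge30D_p$. Let $c=(a+b)/2$, and assume by symmetry that $g(c)\ge f(c)$. Both $F=f(c)-f(a)$ and $G=g(c)-g(b)$ are at least $\alpha\ell^2/8>100\beta\rho^2$.

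On the segment from $a$ to $(a+c)/2$, convexity gives $f-f(a)\le F/2$ and $g-g(b)\ge3G/2$. By Fact 2.1, within distance $\rho$ of this segment,
$$f-f(a)\le\bigl(\sqrt{1/2}+\sqrt{1/200}\bigr)^2F\le0.7F,\qquad g-g(b)\ge\bigl(\sqrt{3/2}-\sqrt{1/200}\bigr)^2G\ge1.3G.$$
There we have $g-f\ge0.3(F+G)>2\beta\rho^2$, and so $|\hat f-f|^p+|\hat f-g|^p\ge(\beta\rho^2)^p$. This region contains a cylinder of volume $\omega_{d-1}\rho^{d-1}\ell/4>2\omega_d\rho^d\sqrt\kappa$. Integrating and using (1) gives $2E>2E$, a contradiction. ∎

*Proof of Theorem 3.4.* Here $M=I$. Put $x_0=0$, $\lambda=\sqrt{2\ln(20N)/d}$ and $r=\rho\lambda^{-p/(d+2p)}$, so $r\le R$. Choose $u$ uniformly from the unit sphere. The oracle for $f_u$ returns $f_0(x)$ if $|f_u(x)-f_0(x)|\le\lambda\beta r^2$, and returns $f_u(x)$ otherwise. It is valid because $\omega_dr^d(\lambda\beta r^2)^p\le E$.

By Lemma 3.1 and the spherical cap bound, the answer at a fixed point differs from $f_0$ with probability at most $2e^{-d\lambda^2/2}=1/(10N)$. Fix the algorithm's randomness and run it on $f_0$, obtaining $\hat x$. With probability at least $0.9$ over $u$, the actual run is identical. With probability at least $1/2$, we have $\langle u,\hat x\rangle\le0$. When both hold, the error is at least $r/72$, which gives the stated bound. Averaging over the algorithm's randomness yields a fixed $u$ as required. ∎

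## B Missing proofs from Section 4

*Proof of Lemma 4.2.* Shift $f$ and $\hat f$ so that $f(x^*)=0$, and put $H=f(\hat x)$. If $H\le8\Delta$, strong convexity gives $\|\hat x-x^*\|\le4\sqrt{\Delta/\alpha}=4D$. Suppose then that $H>8\Delta$, and let
$$S=\{x\in\mathcal B(x_0,2R):f(x)\le H/4\}.$$

We show by induction that $S\subseteq P$ throughout the run. Consider a call that returns $y=m+A\zeta+\xi$ and $g$. By (3) and the choice of $\hat x$, we have $f(y)\ge H-2\Delta$. Let $x=m+Aw\in S$. Since $x+\xi-y=A(w-\zeta)$, convexity and Fact 2.1 give
$$\langle A^\top\nabla f(y),w-\zeta\rangle\le f(x+\xi)-f(y)\le(H/2+\Delta)-(H-2\Delta)<-\Delta.$$
Now $\|\zeta\|\le1/20$, and $\|w-\zeta\|\le4d$ by Lemma 2.4. So (3) yields
$$\langle g,w\rangle\le-\Delta+\frac{\|g\|+\Delta}{25}+\frac{\|g\|}{20}<\frac{\|g\|}{10}.$$
Thus $x$ survives the cut. Taking $x=x^*$, the strict inequality also shows that $g\ne0$.

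The set $S$ contains $\mathcal B(x^*,r)$, because $r\le R$ and $f\le\Delta/2$ on that ball. As $P\subseteq m+A\,\mathcal B(0,3d)$, we always have $\sigma_{\min}(A)\ge r/(3d)$. The run must therefore end with $\sigma_{\max}(A)\le D/(6d)$, which forces $\mathrm{diam}(S)\le D$.

Finally, let $x'=x^*+(\hat x-x^*)/4$. It satisfies $f(x')\le H/4$ and $\|x'-x_0\|\le3R/2$, so $x'\in S$. Hence $\|\hat x-x^*\|=4\|x'-x^*\|\le4D$. ∎

*Proof of Lemma 4.3.* Whenever the probe is called, neither test in Line 2 has succeeded. By Lemma 2.4,
$$\mathrm{vol}(P)\ge\omega_d|\det A|\ge\omega_d\Bigl(\frac r{3d}\Bigr)^{d-1}\frac D{6d}\ge\frac W{(6d)^d}.$$
Every cut removes at least a quarter of $P$, whatever its direction. The initial volume is $\omega_d(2R)^d$, so there are at most $T$ calls.

Adding an independent vector does not increase the supremum of a density. The density of $A\zeta$ is at most $(10d)^d/|\det A|$, and $\mathrm{vol}(P)\le\omega_d(3d)^d|\det A|\le(6d)^d|\det A|$. This gives the second term of $\pi(P)$.

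For the first term, choose a column with $\|a_i\|\ge\sigma_{\max}(A)/\sqrt d\ge D/(6d^2)$. The density of $\zeta_ia_i+\xi$ at any point $z$ is
$$\frac{\Pr[\|z-\zeta_ia_i\|\le r]}{\omega_dr^d}\le\frac{10d\cdot2r/\|a_i\|}{\omega_dr^d}\le\frac{120d^3}W.$$

A call followed by $j$ further calls has $\mathrm{vol}(P)\ge(4/3)^jW/(6d)^d$. Therefore
$$\sum\pi(P)\le\frac1W\sum_{j\ge0}\min\bigl\{120d^3,\ (360d^3)^d(3/4)^j\bigr\}.$$
The first $\lceil d\log_{4/3}(360d^3)\rceil=O(d^2)$ terms of the series contribute $O(d^5)$, and the others contribute at most $4$. ∎

## C Missing proofs from Section 5

*Proof of Lemma 5.2.* Fix a class $j$, and put $h=\tau_{\lfloor j/k\rfloor}$ and $G=4^j\Delta$. Let $\psi$ be $\phi'$ truncated to $[-5G,5G]$. Since $\psi$ is nondecreasing,
$$\int_{\mathbb R}\bigl(\psi(t+h)-\psi(t)\bigr)\,dt\le10Gh.$$
Suppose $t$ has class $j$ and violates regularity with the plus sign. As $|\phi'(t)|<4G$, the integrand at $t$ is at least $\gamma G/2$. Such points therefore have total length at most $20h/\gamma$. The minus sign is symmetric. Now sum over $j$, using $\sum_j\tau_{\lfloor j/k\rfloor}=2k\tau$. ∎

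*Proof of Lemma 5.3.* Fix $i$, and condition on $\xi$ and on all coordinates of $\zeta$ except $\zeta_i$. Since $\zeta_i$ has density $10d$, Lemma 5.2 shows that direction $i$ is irregular with probability at most $1/(2d)$. A union bound gives the first claim.

By Markov's inequality and $kp\ge1$, we have $\mathrm{vol}\{|\hat f-f|>\varepsilon_l\}\le2^{-l}E/\varepsilon^p$. Every query is a fixed translate of $y$. So the trial is unclean with probability at most $(1+4d)\pi(P)E/\varepsilon^p$.

Now suppose the trial is clean. Write $\phi_i(t)=f(y+ta_i)$ and $v=A^\top\nabla f(y)$, so that $v_i=\phi_i'(0)$. For every $l\le J$, convexity gives
$$\phi_i'(-\tau_l)-4\varepsilon_l/\tau_l\ \le\ L_i\ \le\ v_i\ \le\ U_i\ \le\ \phi_i'(\tau_l)+4\varepsilon_l/\tau_l. \tag{4}$$
Hence $\|U-v\|\le\|U-L\|$. Since $\varepsilon\le\Delta$, any returned answer is accurate.

Suppose the trial is also regular, and let $j$ be the class of $0$ for $\phi_i$. The body $P\subseteq\mathcal B(x_0,2R)$ contains a translate of $A\,\mathcal B(0,1)$, so $\|a_i\|\le2R$. Also $\|y-x^*\|\le4R$. Thus $|v_i|\le8\beta R^2<4^{J+1}\Delta$, and $j\le J$. For $l=\lfloor j/k\rfloor$,
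$$4\varepsilon_l/\tau_l=2^{(k+1)l}\gamma\Delta/2\le\gamma4^j\Delta/2.$$
Regularity and (4) now give $U_i-L_i\le2\gamma4^j\Delta\le2\gamma(|v_i|+\Delta)$. Consequently
$$\|U-L\|\le2\gamma\bigl(\|U\|+\|U-L\|+\sqrt d\,\Delta\bigr).$$
Rearranging gives $\|U-L\|\le4\gamma d(\|U\|+\Delta)$, which is the test in Line 3. ∎

## D Missing proofs from Section 6

*Proof of Theorem 6.1.* Write $v=2^{-T}\mathrm{vol}(B)$. We analyze an ideal run that uses $f$ in place of $\hat f$, and then couple it to the real run. In the ideal run the sets $S_j$ are nested. They are convex, because ties in $f$ are broken by a linear function. Each key is attained only on a null set.

**Batches.** Call phase $j$ *typical* if
$$\tfrac12\mathrm{Cov}(S_j)\preceq\Sigma_j\preceq2\,\mathrm{Cov}(S_j)\qquad\text{and}\qquad\left|\frac{\mathrm{vol}(S_{j-1})}{\mathrm{vol}(S_j)}-\frac12\right|\le\frac1{8j^2}.$$
The ideal run halts after the first atypical batch. Since the products of the factors $1\pm1/(4j^2)$ lie in $[1/2,2]$, until then we have
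$$2^{j-1}v\le\mathrm{vol}(S_j)\le2^{j+1}v. \tag{5}$$

We maintain the following invariant: given the earlier batches, the pool at the start of phase $j$ consists of independent uniform points of $S_j$. The volume ratio is then distributed as the median of $n_j$ uniform variables on $[0,1]$, with mean $1/2$ and variance at most $1/(4n_j)$.

In coordinates where $S_j$ has mean $0$ and covariance $I$, all its points have norm at most $2d$. The empirical second moment therefore has expected squared Frobenius error at most $16d^4/n_j$, and the empirical mean has expected squared norm $d/n_j$. By Markov's inequality, phase $j$ is atypical with probability $O((j^4+d^4)/n_j)=O(1/(Cj^2))$. For large $C$, these probabilities sum to at most $1/100$.

**Walks.** Condition on all batches through a typical phase $j$. In the coordinates of the walk, $S_j$ has covariance between $2I$ and $8I$. By Fact 2.2, it contains a unit ball and has diameter at most $12d$.

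Both $S_{j-1}$ and $S_j\setminus S_{j-1}$ occupy at least $3/8$ of $S_j$. A pool point, conditioned on needing a walk, is uniform on the latter set, so its density is at most $3/\mathrm{vol}(S_j)$. By Fact 2.6, the law of the endpoint is within $\delta_j$ of uniform on $S_j$.

The ideal run *corrects* the endpoint to an exactly uniform point by a maximal coupling, independently for each walk. This changes the point with probability at most $\delta_j$. If another walk is needed, its start is again uniform on $S_j\setminus S_{j-1}$. Thus each pool point takes at most three walks in expectation and ends uniform on $S_{j-1}$, independently of the others. This preserves the invariant. For large $C$, the probability that any correction changes a point is at most $\sum_j3N_j\delta_j\le1/100$.

**Corrupted queries.** By stationarity, every position of a walk has density at most $3/\mathrm{vol}(S_j)$. The same bound holds for every proposal, which is a position plus an independent vector. Let $q_j=\mathrm{poly}(d,j)$ be the length of a walk. By (5), the expected number of pool points and proposals queried in $\{\hat f\ne f\}$ is at most
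$$\sum_{j\ge1}\frac{N_j(1+9q_j)V}{2^{j-1}v}\le\frac{(2d)^cV}{100\,v}$$
for an absolute constant $c$.

If $\mathrm{vol}(B)<(2d)^cV$, any point of $B$ is a valid output. Otherwise let $T$ be the largest integer with $v\ge(2d)^cV$. Then $T\le d\log_2(R/K)$, and a corrupted query occurs with probability at most $1/100$.

The ideal run takes at most $\sum_{j\le T}3N_jq_j=\mathrm{poly}(d,T)$ walk steps in expectation. We abort the real run if it exceeds $100$ times this bound, or if some $\Sigma_j$ is singular. With shared randomness, the two runs coincide unless the ideal run has an atypical phase, a changed endpoint, a corrupted query, or too many steps. Each of these events has probability at most $1/100$.

Outside these events, $\hat x\in S_0$, and every point of $B$ with a smaller value of $f$ also lies in $S_0$. By (5), $\mathrm{vol}(S_0)\le2v<4(2d)^cV$.

**Lower bound.** Take $x_0=0$ and $\lambda=1/(6d)$, and define the convex functions
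$$f_\pm(x)=\max\{\|x\|,\ (1-\lambda)K\pm\lambda\langle e_1,x\rangle\}.$$
Both equal $\|x\|$ outside $\mathcal B(0,K)$, so $\|x\|$ is a valid oracle for both. On $\mathcal B(0,(1-2\lambda)K)$, each equals its affine term.

For any output $\hat x$, at least one sign satisfies $f_\pm(\hat x)\ge(1-\lambda)K$. For that sign, an open half of the smaller ball consists of strictly better points. Its volume is $\frac12(1-2\lambda)^dV\ge V/3$. One of the two signs has this property with probability at least $1/2$. ∎
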